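\documentclass[aip,cha,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{example}{Example}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{A Cube-Root Law for the Complete Synchronization of Weakly Self-Excited Anharmonic Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how strongly a network of anharmonic oscillators must be coupled for every solution to synchronize. The nodes are identical perturbations, of small size $\mu$, of a planar convex Hamiltonian system whose frequency varies with the energy. The coupling is scalar and full-state, and a common trapping region is assumed. For $N\geqslant3$ oscillators coupled to their mean, the threshold is asymptotic to $[\mu\Theta_*(N-2)^2/(4(N-1))]^{1/3}$ as $N\mu\to0$, where $\Theta_*$ is an explicit constant of the single oscillator. Uniformly in $N\geqslant 3$, it has order $\min\{1,(N\mu)^{1/3}\}$. For a symmetric pair it is only $O(\mu)$. Coupling of order $\mu^{1/3}$ suffices on every fixed strongly connected network. This order is exact for almost all arc weights, for undirected stars with at least three nodes, and for uniform rings whose size is not a power of two. We verify the assumptions for hardening Duffing van der Pol oscillators, with or without a Rayleigh term.
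\end{abstract}

\maketitle

\begin{quotation}
Contraction theory guarantees synchronization when the coupling overcomes the local stretching of an oscillator's flow. In a weakly self-excited anharmonic oscillator, nearly all of this stretching comes from the conservative dynamics, which cannot supply the energy that the coupling dissipates. Combining contraction with the energy budget gives the exact asymptotic threshold of the all-to-all network. It depends on the number of oscillators even when the spectral gap is fixed, and three oscillators are much harder to synchronize than two.
\end{quotation}

\section{Introduction}

The standard criteria for \textit{complete synchronization} from all initial conditions compare the coupling strength $k$, multiplied by the spectral gap $\lambda$ of the network, with a bound on the Jacobian of one node. They can be derived from quadratic Lyapunov functions\cite{wuchua95}, from contraction of a virtual system\cite{lohmiller,wang}, or, on special graphs, from non-Euclidean matrix measures\cite{aminzare}. A recent unconditional criterion for Stuart--Landau networks has the same form\cite{duteil}. Without shear, other conditions are available for initial phases in a semicircle\cite{chen}.

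Alderisio, Bardy, and di Bernardo gave sufficient conditions for networks of \textit{Rayleigh van der Pol} oscillators\cite{alderisio}. Zhang, Asadi-Zeydabadi, and Tagg\cite{zhang}, whose paper is the starting point of this one, studied all-to-all, star, and ring networks of generalized van der Pol oscillators by combining contraction with trapping regions. Their result for \textit{Duffing van der Pol} oscillators assumes that the isolated node is contracting, so it excludes self-sustained motion. None of these conditions identifies the coupling that self-sustained anharmonic oscillators actually need.

Wu and Chua conjectured that global synchronization depends on a symmetric network only through $k\lambda$, so that two oscillators would determine the answer\cite{wuchua96}. Pecora disproved this using a loss of local stability at strong coupling\cite{pecora}. That mechanism is absent for scalar full-state coupling. With such coupling, \textit{shear}, the dependence of frequency on amplitude, can still produce nonsynchronous states. Daido and Nakanishi found them in large Stuart--Landau populations\cite{daido}, and theirs is the closest earlier work to our lower bounds. Pairs and cluster states are analyzed in Refs.~\onlinecite{aronson} and~\onlinecite{kemeth}. To locate a global threshold, one must also exclude every other nonsynchronous motion, including intermittent and chaotic ones.

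We do this for weak self-excitation $\mu$ and scalar full-state coupling, under assumptions (H1)--(H3) below. The main result, Theorem~\ref{thm:all}, gives the all-to-all threshold with its sharp constant. Theorem~\ref{thm:general} gives a criterion for every strongly connected network. For a fixed network it improves the Jacobian criterion from order $1$ to order $\mu^{1/3}$. Theorem~\ref{thm:pair} shows that the Wu--Chua conjecture fails by an unbounded factor even for full-state coupling. To our knowledge, the exponent and the constant are both new.

The exponent has a simple explanation. An energy spread $R$ is sheared into a phase spread $X\sim R/k$. The coupling pulls along chords of the energy curves, so a phase spread $X$ produces an energy spread $R\sim X^2$. This loop sustains itself at $X\sim k$. The coupling then dissipates power $kX^2\sim k^3$, while the oscillators supply at most a multiple of $N\mu$. The loop resembles that of subcritical transition in shear flows\cite{trefethen}. Using an energy inequality to find a time at which a small-data argument applies goes back to Leray\cite{leray}.

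Section II describes the oscillators. Section III treats general networks and then the all-to-all, star, and ring topologies. Section IV applies the results to generalized van der Pol systems. The remaining proofs are in the appendices.

Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ are independent of $\mu$, $k$, and the network. We write $a\asymp b$ for $cb\leqslant a\leqslant Cb$. Differential inequalities for Lipschitz functions hold almost everywhere.

\section{Weakly Self-Excited Oscillators}

Consider the planar system
\begin{equation}\label{node}
\dot z=f(z)=f_0(z)+\mu g(z),\qquad f_0=(H_y,-H_x),\qquad z=(x,y),
\end{equation}
where $H$ and $g$ are smooth and independent of the small parameter $\mu>0$. We assume:

\smallskip
\noindent\textbf{(H1)} The Hessian $D^2H$ is positive definite everywhere, $H(0)=0$, and $\nabla H(0)=0$.
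\smallskip

Each level $H=E>0$ is then a closed orbit of $f_0$. Let $\Omega(E)$ be its angular frequency, and let $\overline F(E)$ be the time average of a function $F$ over it.

\begin{definition}(\textbf{Shear constant})
Put $h=\nabla H\cdot g$ and
\begin{equation}\label{theta}
P=\overline h,\qquad B=\frac{\overline{D^2H[f_0,f_0]}}{\Omega^2},\qquad
\Theta=PB\,(\Omega')^2 .
\end{equation}
The shear constant of \eqref{node} is $\Theta_*=\sup_{E>0}\Theta(E)$.
\end{definition}

Here $\mu P$ is the mean power supplied to the oscillator, and $B>0$ measures the curvature of its orbit. We also assume:

\smallskip
\noindent\textbf{(H2)} $\Omega'(E)\neq0$ for all $E>0$. The function $P$ is positive somewhere and is negative for all large $E$.
\smallskip

\begin{lemma}\label{lem:coord}
The function $\Omega$ is smooth and positive on $[0,\infty)$, and there is a diffeomorphism $\Psi:\mathbb R^2\to\mathbb C$ with
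\begin{equation}\label{normal}
|\Psi|^2=H,\qquad D\Psi\, f_0=\mathrm i\,\Omega(H)\Psi .
\end{equation}
For every smooth $F$, the function $\overline F$ is smooth on $[0,\infty)$, and there is a smooth $S_F$ with $f_0\cdot\nabla S_F=F-\overline F(H)$.
\end{lemma}

\begin{proof}
These facts are classical. The isochore Morse lemma\cite{cdv} gives a coordinate $w$ near the origin in which $H=|w|^2$ and the area density is a smooth function of $|w|^2$. This yields \eqref{normal} locally, after complex conjugation if necessary. Extend the ray $\arg w=0$ to a smooth curve crossing each level once and transversally. Set $\Psi=\sqrt H e^{\mathrm i\theta}$, where $\theta/\Omega$ is the travel time from that curve. The average of $F$ is a smooth radial function of $w=\Psi(z)$, hence a smooth function of $|w|^2$. Finally, take
\[
S_F(w)=\frac1{2\pi\Omega}\int_0^{2\pi}\psi\,(F-\overline F)(e^{\mathrm i\psi}w)\,d\psi
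\]
and integrate by parts.
\end{proof}

Since $\Theta(E)\to0$ as $E\to0$, (H2) shows that $\Theta_*$ is positive and is attained at a positive energy.

\section{Synchronization Thresholds in Different Network Topologies}

Consider the network
\begin{equation}\label{net}
\dot z_i=f(z_i)+k\sum_{j\neq i}a_{ij}(z_j-z_i),\qquad i=1,\dots,N,
\end{equation}
where $N\geqslant2$, $k>0$, and the weights $a_{ij}\geqslant0$ define a strongly connected directed graph. Our last assumption is a common trapping region.

\smallskip
\noindent\textbf{(H3)} There is a set $\fT=\{H\leqslant E_{\max}\}$ such that, for all $\mu$ in some interval $(0,\mu_0]$, every solution of every network \eqref{net} eventually has all its nodes in $\fT$.
\smallskip

All statements in this section assume (H1)--(H3) and $\mu\leqslant\mu_0$.

\begin{definition}(\textbf{Synchronization threshold})
The network \eqref{net} is completely synchronized if $z_i(t)-z_j(t)\to0$ for all $i,j$ and every initial condition. Its threshold $k_c$ is the infimum of the numbers $k_1\geqslant 0$ such that it is completely synchronized for all $k>k_1$.
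\end{definition}

Write $(L\phi)_i=\sum_ja_{ij}(\phi_i-\phi_j)$. Let $(p_i)$ be the positive left null vector of $L$ with $\sum p_i=1$, and put $p=\min p_i$. For scalar or vector values $\phi_i$, define
\begin{gather*}
(\Pi\phi)_i=\phi_i-\sum_jp_j\phi_j,\qquad \|\phi\|^2=\sum_ip_i|\phi_i|^2,\\
\Gamma(\phi)_i=\frac12\sum_ja_{ij}|\phi_j-\phi_i|^2,\qquad
\cD(\phi)=\sum_ip_i\Gamma(\phi)_i=\sum_ip_i\,\phi_i\cdot(L\phi)_i .
\end{gather*}
We call $\phi$ \textit{centered} if $\Pi\phi=\phi$. The gap $\lambda$ and the \textit{effective size} $N_*$ are the best constants in
\begin{equation}\label{gap}
\lambda\|\Pi\phi\|^2\leqslant\cD(\phi),\qquad
\lambda\|\Pi\phi\|_\infty^2\leqslant N_*\cD(\phi).
\end{equation}
Thus $1\leqslant N_*\leqslant1/p$. For symmetric weights, $\lambda$ is the second Laplacian eigenvalue and $N_*\leqslant N$.

In proofs of synchronization we start time after the nodes have entered $\fT$. We write $m=\sum p_iz_i$, $e_i=z_i-m$, and $\bH=(H_i)$ with $H_i=H(z_i)$. We may assume that $e$ never vanishes, since otherwise the solution is synchronous. The energies satisfy
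\begin{equation}\label{energy}
\dot H_i=\mu h(z_i)-k(L\bH)_i-kq_i,\qquad
q_i=\sum_ja_{ij}\big[H_j-H_i-\nabla H(z_i)\cdot(z_j-z_i)\big].
\end{equation}
By (H1), $q_i\asymp\Gamma(z)_i$. Summing with the weights $p_i$ gives the energy budget
\begin{equation}\label{budget}
k\int_0^T\cD(z)\,dt\leqslant C(1+\mu T).
\end{equation}
For a given solution, fix a sequence $T_n\to\infty$ along which the time averages of all continuous functions of the state converge, and denote the limits by $\av{\cdot}$. If $Y$ is bounded and Lipschitz and $\dot Y\leqslant F$, with $F$ such a continuous function, then $\av F\geqslant0$.

\begin{theorem}\label{thm:general}
There is a constant $C_0$, depending only on the oscillator, such that \eqref{net} is completely synchronized whenever
\[
k\lambda\geqslant C_0\min\{1,(N_*\mu)^{1/3}\}.
\]
Each solution then synchronizes exponentially.
\end{theorem}

\begin{proof}
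See Appendix~\ref{app:general}.
\end{proof}

Nonsynchronous solutions will come from the following reduced system for centered real vectors $\phi$ and $\rho$, which represent rescaled phases and energies:
\begin{equation}\label{reduced}
\phi'=\rho-L\phi,\qquad \rho'=\Pi\Gamma(\phi)-L\rho .
\end{equation}
Its equilibria correspond to the zeros of $\mathcal F(\phi)=L^2\phi-\Pi\Gamma(\phi)$.

\begin{lemma}\label{lem:orbit}
Fix the weights and $\delta\in(0,1)$. Let $\mathcal U$ be a bounded open set of centered vectors whose closure omits $0$. Suppose that $\mathcal F\neq0$ on $\partial\mathcal U$ and that $\mathcal F$ has nonzero Brouwer degree on $\mathcal U$. Let $\cD_*$ be the maximum of $\cD$ over the zeros of $\mathcal F$ in $\mathcal U$. Then there are $K,k_0>0$ such that \eqref{net} has a nonsynchronous periodic solution whenever
\begin{equation}\label{range}
K\mu\leqslant k\leqslant k_0,\qquad \cD_*k^3\leqslant(1-\delta)\mu\Theta_* .
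\end{equation}
In addition:

1. For $N=2$, $a_{12}=1-p$, $a_{21}=p$, and $0<p\leqslant1/3$, the conclusion holds with $\cD_*=4p(1-p)/(1-2p)^2$ and with $K,k_0$ independent of $p$.

2. Suppose that $(\phi_*,L\phi_*)\neq0$ is a linearly stable equilibrium of \eqref{reduced}, and put $\cD_*=\cD(\phi_*)$. For suitable $K,k_0$, condition \eqref{range} implies that a nonempty open set of initial conditions does not synchronize.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:orbit}.
\end{proof}

\begin{theorem}\label{thm:generic}
Suppose that the equations $\Gamma(\phi)_i=1$, $i=1,\dots,N$, have no solution $\phi\in\mathbb R^N$. Then $k_c\asymp\mu^{1/3}$ as $\mu\to0$, with constants depending on the network. On every strongly connected directed graph, the hypothesis holds for Lebesgue almost every choice of positive arc weights.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:general} gives the upper bound. By the hypothesis and connectivity, the homogeneous quadratic map $\Pi\Gamma$ has no nonzero centered zero. Hence $\mathcal F$ and $-\Pi\Gamma$ have the same degree on a large ball. This degree is even, because the preimages of a nonzero regular value of $\Pi\Gamma$ come in pairs $\pm\phi$. On a small ball $\mathcal F$ has degree $\pm1$, since $L$ is invertible on centered vectors. The degree on the shell between the balls is therefore odd. Lemma~\ref{lem:orbit} applies with $k=c\mu^{1/3}$.

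For the last statement, multiply row $i$ of the weights by $t_i>0$. The hypothesis then fails only if $(t_i)=(1/\Gamma(\phi)_i)$ for some centered $\phi$. These vectors form a smooth image of an open subset of $\mathbb R^{N-1}$, which is a null set in $\mathbb R^N$. Fubini's theorem finishes the proof.
\end{proof}

\subsection{All-to-all Topology}

Let $a_{ij}=p_j$, where $(p_j)$ is any positive probability vector. The network becomes
\begin{equation}\label{all}
\dot z_i=f(z_i)+k(m-z_i),
\end{equation}
with $L=\Pi$ and $\lambda=1$. Define
\begin{equation}\label{kstar}
k_*=\left[\mu\Theta_*\frac{(1-2p)^2}{4p(1-p)}\right]^{1/3}.
\end{equation}
For equal weights, $p=1/N$ and $k_*^3=\mu\Theta_*(N-2)^2/(4(N-1))$.

\begin{theorem}\label{thm:all}
Consider \eqref{all} with $N\geqslant3$.

1. For each $\delta\in(0,1)$ there are $\eta,K>0$, independent of $N$ and the weights, with the following property. If $\mu\leqslant\eta p$, then the network is completely synchronized for every $k\geqslant(1+\delta)k_*$, and it has a nonsynchronous periodic solution for every $k\in[K\mu,(1-\delta)k_*]$. In particular, $k_c/k_*\to1$ as $\mu/p\to0$.

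2. For all sufficiently small $\mu$, uniformly in $N$ and the weights,
\[
k_c\asymp\min\{1,(\mu/p)^{1/3}\}.
\]
\end{theorem}

The constant comes from the next lemma. For equal weights it is the sample kurtosis bound\cite{dalen}, and the first step of its proof is Wilkins' skewness bound\cite{wilkins}.

\begin{lemma}\label{lem:moment}
Every centered real vector $\phi$ satisfies
\[
\|\Pi(\phi^2)\|\leqslant\frac{1-2p}{\sqrt{p(1-p)}}\,\|\phi\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\|\phi\|=1$ and $M=\phi_i=\max_j\phi_j$. Cauchy--Schwarz on the other nodes gives $p_i^2M^2\leqslant(1-p_i)(1-p_iM^2)$, so $M^2\leqslant(1-p)/p$. Expanding $\sum_jp_j(M-\phi_j)(\phi_j+1/M)^2\geqslant0$ gives
\[
\sum_jp_j\phi_j^3\leqslant M-\frac1M\leqslant\frac{1-2p}{\sqrt{p(1-p)}} .
\]
The same holds for $-\phi$. By Banach's theorem\cite{banach}, the norm of a symmetric trilinear form on a real Hilbert space equals the supremum of its absolute value on triples of equal unit vectors. Apply this to the form $\sum_jp_j\phi_j\chi_j\psi_j$ on centered vectors, with $\chi=\phi$ and $\psi=\Pi(\phi^2)$.
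\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Since $N\geqslant3$, we have $p\leqslant1/3$. Separate a node of weight $p$ and give all other nodes a common state. This invariant subspace carries the two-node network in part 1 of Lemma~\ref{lem:orbit}, for which $\cD_*k_*^3=\mu\Theta_*$. For small $\eta$ we have $k_*\leqslant k_0$, so the lemma gives the periodic solutions in part 1. Taking $k=\min\{k_0,k_*/2\}$ gives the lower bound in part 2. Theorem~\ref{thm:general} gives the upper bound in part 2.

It remains to prove synchronization for $k\geqslant(1+\delta)k_*$. It is enough to treat $k\leqslant k_1$, where $k_1>0$ depends only on $\delta$ and the oscillator. Indeed, Theorem~\ref{thm:general} covers $k\geqslant k_1$ once $\eta\leqslant(k_1/C_0)^3$. Constants below may depend on $\delta$. Put $\sigma=(1-2p)/\sqrt{1-p}$. Then $1/6\leqslant\sigma^2\leqslant1$ and
\begin{equation}\label{musmall}
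k_*^3=\frac{\mu\Theta_*\sigma^2}{4p},\qquad \mu\leqslant Cpk^3 .
\end{equation}

\textit{Step 1: differential inequalities.}
The norm $\|\cdot\|_*=p^{-1/2}\|\cdot\|$ dominates the maximum norm. With $w_i=\Psi(z_i)$, set
\[
X=\|\Pi w\|_*,\quad R=\|\Pi\bH\|_*,\quad E=\sum_ip_iH_i,\quad
Q=\frac1p\sum_ip_i\nabla H(z_i)\cdot e_i .
\]
Then $X\asymp\|e\|_*$, $Q\asymp X^2$, $H(m)=E+O(X^2)$, and
\begin{equation}\label{Edot}
\dot E=\mu\sum_ip_ih(z_i)-kpQ,\qquad \dot m=f_0(m)+O(\mu+X^2).
\end{equation}
By \eqref{normal},
\[
\dot w_i=\mathrm i\Omega(H_i)w_i+\mu(D\Psi\,g)(z_i)+k(\Psi(m)-w_i)+O(k|e_i|^2).
\]
Take the real inner product with $\Pi w$. In the first term, $w_i$ may be replaced by $\sum_jp_jw_j$, whose modulus is at most $\sqrt E$. After that, $\Omega(H_i)$ may be replaced by $\Omega(H_i)-\Omega(E)$. Together with \eqref{energy}, this gives
\begin{align}
\dot X&\leqslant-kX+\sqrt E\,|\Omega'(E)|R+C(R^2+\mu X+kX^2),\label{Xdot}\\
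\dot R&\leqslant-kR+k\|\Pi q\|_*+C\mu X .\label{Rdot}
\end{align}
Taylor expansion gives
\[
q_i=E-H(m)+\tfrac12D^2H(m)[e_i,e_i]+O(|e_i|^3),\qquad
Q=\frac1p\sum_ip_iD^2H(m)[e_i,e_i]+O(X^3).
\]
Write $D^2H(m)[e_i,e_i]$ as a sum of two squares of linear functions of $e_i$, and apply Lemma~\ref{lem:moment} to each. This proves the first of the bounds
\begin{equation}\label{qbound}
\|\Pi q\|_*\leqslant\tfrac12\sigma Q+CX^3,\qquad \|\Pi q\|_*\leqslant CX^2 .
\end{equation}
The second holds because the $e_i$ are bounded. Averaging \eqref{Edot} and \eqref{Rdot}, and using \eqref{musmall}, we obtain
\begin{equation}\label{crude}
\av{X^2}+\av R\leqslant Ck^2 .
\end{equation}

\textit{Step 2: normalization.}
Let $b_0=D^2H[f_0,f_0]/(\Omega^2H)$. By \eqref{normal}, the denominator is $|D\Psi f_0|^2$, and $D^2H(0)[v,v]=2|D\Psi(0)v|^2$ for every $v$. Hence $b_0$ extends continuously with $b_0(0)=2$. Also $\overline{b_0}=B/E$. Choose smooth functions $b>b_0$ on $\fT$ and $s(E)>\sqrt E|\Omega'(E)|$ on $[0,E_{\max}]$, so close to these lower bounds that
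\begin{equation}\label{chi}
\chi P\leqslant(1+\delta)\Theta_*,\qquad\text{where }\chi=s^2\,\overline b .
\end{equation}
If $v$ is a unit vector with $\nabla H(m)\cdot v=0$, then either $m=0$ or $v$ is parallel to $f_0(m)$. In both cases $D^2H(m)[v,v]<b(m)|D\Psi(m)v|^2$. By compactness, for all $m\in\fT$ and all $v$,
\[
D^2H(m)[v,v]\leqslant b(m)|D\Psi(m)v|^2+C(\nabla H(m)\cdot v)^2 .
\]
Since $\|D\Psi(m)e\|_*=X+O(X^2)$ and $\|\nabla H(m)\cdot e\|_*=R+O(X^2)$, it follows that
\begin{equation}\label{Qbound}
Q\leqslant b(m)X^2+C(R^2+X^3)\qquad\text{if }X\leqslant1 .
\end{equation}
With $s$, $\overline b$, and $\chi$ evaluated at $E$, define
\[
\hat X=\frac{\sigma s\overline b}{2k}X,\qquad
\hat R=\frac{\sigma\chi}{2k^2}R,\qquad
\hat Q=\frac{\sigma^2\chi}{4k^2}Q .
\]
Put $\hat b=b/\overline b(H)$, which has average $1$ on every orbit. For the rest of this proof a prime denotes $k^{-1}d/dt$. Fix $M\geqslant2$. In the region $\hat X+\hat R\leqslant M$ we have $|E'|\leqslant C_Mk^2$. For small $k$, \eqref{musmall}--\eqref{Qbound} give there
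\begin{equation}\label{scaled}
\begin{split}
\hat X'&\leqslant-\hat X+\hat R+C_Mk(\hat X+\hat R),\\
\hat R'&\leqslant-\hat R+\hat Q+C_Mk(\hat X+\hat R),\\
\hat Q&\leqslant\hat b(m)\hat X^2+C_Mk(\hat X+\hat R).
\end{split}
\end{equation}

\textit{Step 3: the available power.}
The function $\chi(E)\dot E$ is a total derivative, so its average vanishes. By \eqref{Edot} and \eqref{musmall},
\[
\av{\hat Q}=\frac{k_*^3}{k^3\Theta_*}\Big\langle\chi(E)\sum_ip_ih(z_i)\Big\rangle .
\]
The expression in brackets is $F(m)+O(X^2)$, where $F=\chi(H)h$. Moreover,
\[
\frac d{dt}S_F(m)=F(m)-(\chi P)(H(m))+O(\mu+X^2).
\]
Thus \eqref{crude} and \eqref{chi} imply
\begin{equation}\label{supply}
\av{\hat Q}\leqslant(1+\delta)^{-2}+Ck^2 .
\end{equation}

\textit{Step 4: a region of synchronization.}
Fix $\vartheta\in(0,1)$ with $\vartheta^4>(1+\delta)^{-2}$. Choose a smooth $S$ with $f_0\cdot\nabla S=1-\hat b$, adding a constant so that $S\geqslant0$ on $\fT$. Let $\tilde R=\hat R+kS(m)\hat X^2$. By \eqref{Edot} and \eqref{scaled} with $M=2$,
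\[
\tilde R'\leqslant-\tilde R+\hat X^2+Ck(\hat X+\tilde R).
\]
Only the upper bound on $\hat X'$ is needed here, because $S\geqslant0$. Put $U=\max\{\vartheta\hat X,\tilde R\}$. While $U\leqslant\vartheta^3$, we have $\vartheta\hat R\leqslant\vartheta U$ and $\hat X^2\leqslant\vartheta U$, so
\[
U'\leqslant-(1-\vartheta-Ck)U .
\]
For small $k$, it follows that a solution synchronizes exponentially if $\max\{\hat X,\hat R\}\leqslant\vartheta^4$ at some time.

\textit{Step 5: the cost of avoiding that region.}
Suppose that a solution has $\max\{\hat X,\hat R\}>\vartheta^4$ at all times. Define
\[
W=\min\big\{M,\ \max\{\hat X,\vartheta^4\}+\hat R\big\}.
\]
Consider first the times when $W<M$. If $\hat X>\vartheta^4$, add the first two inequalities in \eqref{scaled}. Otherwise $\hat R>\vartheta^4$, and we use the second alone. In both cases $W'\leqslant\hat Q-\vartheta^4+C_Mk$. At almost every time when $W=M$, we have $W'=0$ and $1+\hat X+\hat R\geqslant M$. Hence, at almost all times,
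\[
W'\leqslant\hat Q-\vartheta^4+C_Mk+\frac{1+\hat X+\hat R}{M}.
\]
Averaging and using \eqref{crude} gives $\av{\hat Q}\geqslant\vartheta^4-C_Mk-C/M$, where $C$ does not depend on $M$. Choose $M$ large and then $k_1$ small. This contradicts \eqref{supply}, so every solution synchronizes.
\end{proof}

By part 2, any sufficient condition for \eqref{all} that is independent of $N$, such as contraction of its virtual system, must require $k\geqslant c$. For equal weights, a requirement of order $1$ has the correct order exactly when $N\mu$ is bounded away from zero. The threshold concerns all initial conditions, and we do not claim that the periodic solutions in part 1 attract.

Formula \eqref{kstar} vanishes at $p=1/2$. In that case the exponent changes.

\begin{theorem}\label{thm:pair}
There is a constant $C$ such that \eqref{all} with $N=2$ and $p_1=p_2=1/2$ is completely synchronized for all $k\geqslant C\mu$.
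\end{theorem}

\begin{proof}
See Appendix~\ref{app:pair}.
\end{proof}

Combining the last two theorems gives the following counterexample to the Wu--Chua conjecture.

\begin{corollary}\label{cor:wuchua}
Let $\mu$ be small and $C\mu\leqslant k\leqslant c\mu^{1/3}$. With equal weights, \eqref{all} is completely synchronized for $N=2$ and is not completely synchronized for any $N\geqslant3$, although all nonzero Laplacian eigenvalues equal $1$ in every case.
\end{corollary}

\subsection{Star Topology}

\begin{proposition}\label{prop:star}
For every fixed star with $N\geqslant3$ and symmetric positive edge weights, $k_c\asymp\mu^{1/3}$ as $\mu\to0$, with constants depending on the star.
\end{proposition}

\begin{proof}
The value of $\Gamma(\phi)$ at the hub is the sum of its values at the $N-1\geqslant2$ leaves. These values cannot all equal $1$, so Theorem~\ref{thm:generic} applies.
\end{proof}

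The next example shows that the exponent in Theorem~\ref{thm:general} cannot be improved by discarding a null set of initial conditions.

\begin{example}
Join a hub $0$ to leaves $1$ and $2$ with symmetric weights $1$ and $4$. In the coordinates $u=\phi_1-\phi_0$ and $v=\phi_2-\phi_0$, system \eqref{reduced} reads
\[
\left[\frac d{d\tau}+\begin{pmatrix}2&4\\1&8\end{pmatrix}\right]^2
\begin{pmatrix}u\\v\end{pmatrix}=-\begin{pmatrix}2v^2\\u^2/2\end{pmatrix}.
\]
It has the equilibrium $u=4t(5-t)$, $v=-4t$, where $t\in(1.8,1.9)$ is a root of $t^3-10t^2+20t-9$. Thus $23<u<24$ and $-7.6<v<-7.2$. The characteristic polynomial at this equilibrium is
\[
\det\begin{pmatrix}r^2+4r+8&8r+40+4v\\2r+10+u&r^2+16r+68\end{pmatrix}
=r^4+20r^3+124r^2+c_1r+c_0,
\]
where
\[
c_1=240-8u-8v\in(100,120),\qquad c_0=544-(10+u)(40+4v)\in(160,230).
\]
The coefficients are positive and $20\cdot124\,c_1>c_1^2+400c_0$. By the Routh--Hurwitz criterion, the equilibrium is linearly stable. Also $\cD_*=(u^2+4v^2)/3<270$. By part 2 of Lemma~\ref{lem:orbit}, for small $\mu$ and
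\[
K\mu\leqslant k\leqslant(\mu\Theta_*/270)^{1/3},
\]
a nonempty open set of initial conditions does not synchronize.
\end{example}

\subsection{Ring Topology}

\begin{proposition}\label{prop:ring}
A unidirectional or bidirectional ring of $N\geqslant3$ nodes with unit weights is completely synchronized if $k\geqslant CN^2\mu^{1/3}$, where $C$ does not depend on $N$. If $N$ is fixed and is not a power of two, then $k_c\asymp\mu^{1/3}$ as $\mu\to0$, with constants depending on $N$.
\end{proposition}

\begin{proof}
Put $u_i=\phi_{i+1}-\phi_i$. For the bidirectional ring, $\cD(\phi)=N^{-1}\sum u_i^2$ and $\lambda=4\sin^2(\pi/N)$. Both are halved for the unidirectional ring. Since $\|\Pi\phi\|_\infty\leqslant\frac12\sum|u_i|$, we get $N_*\leqslant N^2\sin^2(\pi/N)\leqslant\pi^2$. Theorem~\ref{thm:general} gives the first statement.

Let $N$ be odd. On either ring, the equations $\Gamma(\phi)_i=1$ force all $|u_i|$ to have one positive value. This contradicts $\sum u_i=0$, so Theorem~\ref{thm:generic} applies. If $N$ has an odd divisor $n\geqslant3$, a nonsynchronous solution on the $n$-ring can be repeated around the $N$-ring.
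\end{proof}

When $N$ is a power of two, we prove only the upper bound.

\section{Networks of Duffing and Duffing--Rayleigh van der Pol Systems}

Consider
\begin{equation}\label{dvdp}
\ddot x+\mu(\alpha x^2+\beta\dot x^2-\gamma)\dot x+\omega^2x+\varepsilon x^3=0,
\qquad\alpha,\gamma,\omega,\varepsilon>0,\quad\beta\geqslant0 .
\end{equation}
With $y=\dot x$, this has the form \eqref{node}, where
\[
H=\frac{y^2}2+V(x),\qquad V=\frac{\omega^2x^2}2+\frac{\varepsilon x^4}4,\qquad
g=\big(0,(\gamma-\alpha x^2-\beta y^2)y\big).
\]
The divergence theorem and the identity $f_0\cdot\nabla(yV')=y^2V''-(V')^2$ give
\begin{equation}\label{PB}
P=\frac{\Omega}{2\pi}\iint_{H\leqslant E}(\gamma-\alpha x^2-3\beta y^2)\,dx\,dy,\qquad
B=\frac{2\,\overline{(V')^2}}{\Omega^2}.
\end{equation}
If $A>0$ is the amplitude defined by $V(A)=E$, then
\begin{equation}\label{period}
\frac{2\pi}{\Omega}=4\int_0^{\pi/2}\Big[\omega^2+\tfrac12\varepsilon A^2(1+\sin^2\psi)\Big]^{-1/2}d\psi .
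\end{equation}

\begin{lemma}\label{lem:dvdp}
The oscillator \eqref{dvdp} satisfies (H1)--(H3).
\end{lemma}

\begin{proof}
See Appendix~\ref{app:dvdp}.
\end{proof}

\begin{theorem}\label{thm:dvdp}
Fix the parameters of \eqref{dvdp} other than $\mu$, and couple positions and velocities as in \eqref{net}. All results of Section III hold for small $\mu$. In particular, for \eqref{all} with equal weights and $N\geqslant3$,
\[
k_c=(1+o(1))\left[\mu\Theta_*\frac{(N-2)^2}{4(N-1)}\right]^{1/3}\qquad\text{as }N\mu\to0,
\]
with $\Theta_*$ determined by \eqref{theta}, \eqref{PB}, and \eqref{period}. For $N=2$ and small $\mu$, we have $\mu\gamma/2\leqslant k_c\leqslant C\mu$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dvdp}, only the last lower bound remains. Since $f$ is odd, the plane $z_2=-z_1$ is invariant and carries the equation $\dot z=f(z)-kz$. If $\mu\gamma<2\omega$ and $k<\mu\gamma/2$, its origin is a source. No nonzero solution in this plane then synchronizes.
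\end{proof}

\begin{example}
As $\varepsilon\to0$, formulas \eqref{PB} and \eqref{period} give, uniformly for bounded $E$,
\[
P\to\gamma E-\frac{\alpha+3\beta\omega^2}{2\omega^2}E^2,\qquad B\to2E,\qquad
\frac{\Omega'}{\varepsilon}\to\frac3{4\omega^3}.
\]
The set where $P>0$ stays bounded. Maximizing $\Theta$ yields
\[
\Theta_*=(1+o(1))\,\frac{2\varepsilon^2\gamma^3}{3\omega^2(\alpha+3\beta\omega^2)^2}.
\]
In Theorem~\ref{thm:dvdp}, this limit is to be taken after $N\mu\to0$. The combination $\alpha+3\beta\omega^2$ is the one that determines the direction of the Hopf bifurcation in Ref.~\onlinecite{zhang}.
\end{example}

\appendix

\section{Proofs of Theorems \ref{thm:general} and \ref{thm:pair}}

\subsection{\label{app:general}Proof of Theorem \ref{thm:general}}

\begin{proof}
Absorb $k$ into the weights. This multiplies $\lambda$ and $\cD$ by $k$ and leaves $N_*$ unchanged. The usual contraction estimate
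\[
\frac12\frac d{dt}\|e\|^2=\sum_ip_ie_i\cdot(f(z_i)-f(m))-\cD(z)\leqslant(C-\lambda)\|e\|^2
\]
settles the case $\lambda>C$. We may therefore assume $\lambda\leqslant C$ and $N_*\mu\leqslant\eta\lambda^3$, where $\eta=C_0^{-3}$ is as small as we wish.

\textit{The energy spread.}
Define the seminorm
\[
\tn v=\lambda\int_0^\infty\|e^{-tL}\Pi v\|\,dt .
\]
By \eqref{gap}, $\tn v\leqslant\|\Pi v\|$. We also have $\tn v\leqslant5\sqrt{N_*}\,\|v\|_1$, where $\|v\|_1=\sum p_i|v_i|$. To see this we use Nash's argument\cite{nash}. Let $\|v\|_1=1$ and $u=e^{-tL}\Pi v$. The matrix $e^{-tL}$ is stochastic and preserves $(p_i)$, so $\|u\|_1\leqslant2$ and $\|u\|^2\leqslant2\|u\|_\infty$. Hence
\[
\frac d{dt}\|u\|^2=-2\cD(u)\leqslant-\frac{\lambda}{2N_*}\|u\|^4,
\qquad\text{so}\qquad \|u\|^2\leqslant\frac{2N_*}{\lambda t}.
\]
Use this bound for $t\leqslant1/\lambda$ and decay at rate $\lambda$ afterwards. The result is $\tn v\leqslant3\sqrt{2N_*}$.

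Put $\xi_i=D\Psi(m)e_i$, $X=\|\xi\|$, and $R=\|\Pi\bH\|$. Abbreviate $\cD(\xi)$ to $\cD$. Then $X\asymp\|e\|$, $\cD\asymp\cD(z)$, and $\cD\geqslant\lambda X^2$. The derivative of $\tn{e^{-tL}v}$ at $t=0$ is $-\lambda\|\Pi v\|$. Therefore \eqref{energy} gives
\begin{equation}\label{A1}
\frac d{dt}\tn\bH\leqslant-\lambda R+C\mu X+C\sqrt{N_*}\,\cD .
\end{equation}

\textit{The spatial spread.}
Differentiating \eqref{normal} in a direction $v$ gives
\[
D^2\Psi[f_0,v]+D\Psi\,Df_0\,v=\mathrm i\Omega\,D\Psi\,v+\mathrm i\Omega'\Psi\,(\nabla H\cdot v).
\]
We also have
\begin{align*}
\dot m&=f_0(m)+O(\mu+X^2),\\
\dot e_i&=Df_0(m)e_i-(Le)_i+O(\mu|e_i|+|e_i|^2+X^2),\\
\nabla H(m)\cdot e_i&=(\Pi\bH)_i+O(|e_i|^2+X^2).
\end{align*}
With $\Omega$ and $\Omega'$ evaluated at $H(m)$, these identities yield
\[
\dot\xi_i=\mathrm i\Omega\xi_i+\mathrm i\Omega'\Psi(m)(\Pi\bH)_i-(L\xi)_i+O(\mu|e_i|+|e_i|^2+X^2).
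\]
Thus $\dot X\leqslant-\cD/X+C(R+\mu X+X\|\xi\|_\infty)$. By \eqref{gap}, $X\|\xi\|_\infty\leqslant\sqrt{N_*}\,\cD/\lambda$, so
\begin{equation}\label{A2}
\dot X\leqslant-\frac{\cD}X+C_1\Big(R+\mu X+\frac{\sqrt{N_*}}\lambda\cD\Big).
\end{equation}

\textit{Local contraction.}
Let $Y=\lambda X+2C_1\tn\bH$. By \eqref{A1} and \eqref{A2},
\[
\dot Y\leqslant-\frac{\lambda\cD}X-C_1\lambda R+C\mu X+C\sqrt{N_*}\,\cD .
\]
Suppose that $Y\leqslant c\lambda^2/\sqrt{N_*}$, with $c$ small and independent of $\eta$. The last term is then at most $\lambda\cD/(2X)$. Since $\cD\geqslant\lambda X^2$ and $\mu\leqslant C\eta\lambda^2$, we get $\dot Y\leqslant-\lambda Y/4$ for small $\eta$. A solution that enters this region therefore synchronizes exponentially.

\textit{Every solution enters.}
By \eqref{budget}, $\av\cD\leqslant C\mu$, and so $\av X\leqslant C\sqrt{\mu/\lambda}$. Since $X$ is bounded, \eqref{A1} gives $\av R\leqslant C\sqrt{N_*}\,\mu/\lambda$. Hence
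\[
\av Y\leqslant C(\sqrt\eta+\eta)\frac{\lambda^2}{\sqrt{N_*}} .
\]
For small $\eta$ this is less than $c\lambda^2/\sqrt{N_*}$, which completes the proof.
\end{proof}

\subsection{\label{app:pair}Proof of Theorem \ref{thm:pair}}

\begin{proof}
By Theorem~\ref{thm:general} we may assume $k\leqslant C_0$. Let $\mu\leqslant\eta k$ with $\eta$ small. Put $w_j=\Psi(z_j)$, $X=|w_1-w_2|$, $\Delta=H_1-H_2$, and $\nu=X+\mu/k$. All are bounded. From \eqref{all} and \eqref{normal},
\[
\dot X\leqslant-kX+C_1|\Delta|+Ck\nu X,\qquad
\dot\Delta=-k\Delta+kG+\mu\big(h(z_1)-h(z_2)\big),
\]
where
\[
G=\Delta-\tfrac12\big(\nabla H(z_1)+\nabla H(z_2)\big)\cdot(z_1-z_2).
\]
This is the error of the trapezoidal rule, so $G=O(X^3)$ and $DG=O(X^2)$. Regard $G$ as a function of $(w_1,w_2)$, and let $G_0$ be its average over simultaneous rotations of both arguments. It satisfies the same bounds.

We claim that $G_0=0$ when $|w_1|=|w_2|$. In that case the rotation moves both points along one orbit of $f_0$. Since $\nabla H\cdot v=\det(f_0,v)$, along this motion we have
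\[
-2G=\det(\dot z_1,z_1)-\det(\dot z_2,z_2)-\frac d{dt}\det(z_1,z_2).
\]
The first two terms have equal averages and the third has average zero, which proves the claim. In general, a radial displacement of $w_2$ by
\[
\big||w_1|-|w_2|\big|=\frac{|\Delta|}{|w_1|+|w_2|}\leqslant\min\Big\{X,\frac{|\Delta|}X\Big\}
\]
makes the moduli equal. The separation stays at most $2X$ during this displacement. Hence $|G_0|\leqslant CX|\Delta|$.

Define
\[
J=\frac1{2\pi\Omega(H_1)}\int_0^{2\pi}\psi\,(G-G_0)(e^{\mathrm i\psi}w_1,e^{\mathrm i\psi}w_2)\,d\psi .
\]
Then $J=O(X^3)$ and $DJ=O(X^2)$. Both nodes satisfy $\dot w_j=\mathrm i\Omega(H_1)w_j+O(|\Delta|+\mu+kX)$. Therefore
\begin{align*}
\dot J&=G-G_0+O\big(X^2(|\Delta|+\mu+kX)\big),\\
\frac d{dt}\big(S_h(z_1)-S_h(z_2)\big)&=h(z_1)-h(z_2)+O(|\Delta|+kX),
\end{align*}
where the second line uses Lemma~\ref{lem:coord}. Set $\tilde\Delta=\Delta-kJ-\mu(S_h(z_1)-S_h(z_2))$. Then
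\[
|\tilde\Delta-\Delta|\leqslant Ck\nu X,\qquad
\frac{d\tilde\Delta}{dt}=-k\tilde\Delta+O\big(k\nu(|\tilde\Delta|+kX)\big).
\]
It follows that $Y=kX+2C_1|\tilde\Delta|$ satisfies $\dot Y\leqslant k(-\frac12+C\nu)Y$ at all states in $\fT^2$. By \eqref{budget}, the upper time average of $\nu$ is at most $C\sqrt\eta$. For small $\eta$, $Y$ decays exponentially.
\end{proof}

\section{Proofs of Lemmas \ref{lem:orbit} and \ref{lem:dvdp}}

\subsection{\label{app:orbit}Proof of Lemma \ref{lem:orbit}}

\begin{proof}
Choose $0<E_1<E_2$ with $\Theta(E_1)=\Theta_*$ and $\Theta(E_2)<0$. On a fixed annulus around $\{E_1\leqslant H\leqslant E_2\}$, use the coordinates $\tilde H=H-\mu S_h$ and $\arg\Psi$. Then
\[
f\cdot\nabla\tilde H=\mu P(\tilde H)+\mu^2r_1,\qquad
f\cdot\nabla\arg\Psi=\Omega(\tilde H)+\mu r_2,
\]
where $r_1$ and $r_2$ are bounded in $C^1$ uniformly in small $\mu$. Write the coordinates of the nodes as
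\[
\tilde H(z_i)=E+k^2v_i,\qquad \arg\Psi(z_i)=\theta+ku_i,
\]
where $u$ and $v$ are centered and range over a fixed bounded set. Put $\zeta=k+\mu/k$. It is small when $k_0$ and $1/K$ are small. In this proof, constants may depend on $N$, on that bounded set, and on an upper bound for the weights.

Let $\tilde b(E,\theta)$ be the value of $D^2H[f_0,f_0]/\Omega^2$ at $\Psi^{-1}(\sqrt Ee^{\mathrm i\theta})$. Its average over $\theta$ is $B(E)$. Taylor expansion gives
\begin{align*}
\nabla\tilde H(z_i)\cdot(z_j-z_i)&=k^2\big[v_j-v_i-\tfrac12\tilde b\,(u_j-u_i)^2+O(\zeta)\big],\\
\nabla\arg\Psi(z_i)\cdot(z_j-z_i)&=k\big[u_j-u_i+O(k)\big].
\end{align*}
Between nodes, $\mu P(\tilde H)+\mu^2r_1$ varies by $O(\mu k^2+\mu^2k)=O(k^3\zeta)$, and $\mu r_2$ varies by $O(k^2\zeta)$. Separating the weighted means from the centered parts, we get
\begin{align*}
\dot\theta&=\Omega(E)+O(\zeta),&
\dot E&=\mu P(E)-k^3\tilde b\,\cD(u)+O\big(\zeta(\mu+k^3\bar a)\big),\\
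\dot u&=k\big[\Omega'(E)v-Lu+O(\zeta)\big],&
\dot v&=-k\big[Lv+\tilde b\,\Pi\Gamma(u)+O(\zeta)\big],
\end{align*}
where $\bar a=\sum_{i,j}p_ia_{ij}$. By \eqref{range}, $k^3\bar a\leqslant\mu\Theta_*\bar a/\cD_*$. The error in $\dot E$ is thus $O(\zeta\mu)$, with a constant that also depends on an upper bound for $\bar a/\cD_*$.

By (H2), we may change variables to $\phi=-B\Omega'u$ and $\rho=-B(\Omega')^2v$. During one turn of $\theta$, the vectors $u$ and $v$ change by $O(k)$ and $E$ changes by $O(\mu)$. The return map from $\theta=0$ to $\theta=2\pi$ is therefore well defined and continuous. With $T=2\pi/\Omega(E)$ and $\kappa=k^3/\mu$, its increments are
\begin{equation}\label{return}
\begin{split}
\Delta E&=\frac{\mu T}{B(\Omega')^2}\big[\Theta(E)-\kappa\cD(\phi)+O(\zeta)\big],\\
\Delta\phi&=kT\big[\rho-L\phi+O(\zeta)\big],\\
\Delta\rho&=kT\big[\Pi\Gamma(\phi)-L\rho+O(\zeta)\big].
\end{split}
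\end{equation}

Consider the map formed by the three brackets, without their error terms, on the set
\[
\{E_1<E<E_2,\ \phi\in\mathcal U,\ \|\rho-L\phi\|<1\}.
\]
Its last two components vanish exactly when $\rho=L\phi$ and $\mathcal F(\phi)=0$. At such points its first component is at least $\delta\Theta_*$ for $E=E_1$, and is negative for $E=E_2$. The linear homotopy from the first component to $(E_1+E_2)/2-E$ therefore creates no zero on the boundary. So the degree of the map is, up to sign, the degree of $\mathcal F$ on $\mathcal U$.

The parameter $\kappa$ lies in the compact interval $[0,(1-\delta)\Theta_*/\cD_*]$. Hence the map is bounded away from zero on the boundary, uniformly in $\kappa$, and the error terms do not change the degree when $\zeta$ is small. The return map has a fixed point with $\phi\neq0$. This is a nonsynchronous periodic solution.

For part 1, use $u_0=\phi_1-\phi_2$ as the coordinate on centered vectors. Then
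\[
\mathcal F=u_0-\tfrac12(1-2p)u_0^2,\qquad \cD=p(1-p)u_0^2,\qquad \bar a=2p(1-p).
\]
The set $\mathcal U=\{1<u_0<7\}$ contains exactly one zero, $u_0=2/(1-2p)\in(2,6]$, and this zero is simple. This gives the stated $\cD_*$, and $\bar a\leqslant\cD_*$. The errors in \eqref{return} are therefore uniform in $p$. The leading map depends continuously on $(p,\kappa\cD_*)$ in the compact set $[0,1/3]\times[0,(1-\delta)\Theta_*]$, and it has no boundary zero for any of these values. So $K$ and $k_0$ can be chosen independently of $p$.

For part 2, take a quadratic Lyapunov function for the linearization of \eqref{reduced} at $(\phi_*,L\phi_*)$. Let $\mathcal O$ be a small closed ball about the equilibrium in the associated norm. Choose it so that $\phi\neq0$ and $\kappa\cD(\phi)\leqslant(1-\delta/2)\Theta_*$ on $\mathcal O$. By \eqref{return}, a point of $\mathcal O$ at distance $r$ from the center returns at distance at most $(1-ck)r+Ck\zeta$. The increment $\Delta E$ is $O(\mu)$, is positive near $E_1$, and is negative near $E_2$. For small $\zeta$, the return map thus sends $[E_1,E_2]\times\mathcal O$ into itself. The corresponding solutions stay a positive distance from synchrony at all return times. Flowing the interior of this set for a short time gives the required open set.
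\end{proof}

\subsection{\label{app:dvdp}Proof of Lemma \ref{lem:dvdp}}

\begin{proof}
Assumption (H1) holds because $V''\geqslant\omega^2$. Formula \eqref{period} gives $\Omega'>0$. By \eqref{PB}, $P>0$ for small $E$. The mean of $x^2$ over the convex set $\{H\leqslant E\}$ is at least $cA^2$, so $P<0$ for large $E$. This proves (H2).

For (H3), put
\[
S=\frac{xy^3}{1+H},\qquad U=H-\mu\gamma S .
\]
We have $x^2+y^2\leqslant CH$, $0\leqslant xV'\leqslant4H$, and $|V'|\leqslant|x|V''$, and hence $(V')^2\leqslant4HV''$. Differentiating $S$ and using these bounds gives
\[
|S|\leqslant CH,\qquad |S_{xx}|\leqslant CV'',\qquad |S_{xy}|+|S_{yy}|\leqslant C .
\]
For small $\mu$, the function $U$ is therefore strictly convex and $H/2\leqslant U\leqslant2H$. Also $S_y=y\varsigma$, where
\[
\varsigma=\frac{xy}{1+H}\Big(3-\frac{y^2}{1+H}\Big)
\]
is bounded. A direct computation gives
\[
f\cdot\nabla U=\mu y^2\left[(\gamma-\alpha x^2-\beta y^2)(1-\mu\gamma\varsigma)
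-\gamma\,\frac{y^2-3xV'}{1+H}\right].
\]
Take $\mu$ so small that $|\mu\gamma\varsigma|\leqslant1/2$. The second term in the bracket is bounded, so the bracket is negative for $|x|\geqslant x_0$ if $x_0$ is large. For $|x|\leqslant x_0$, the first term is at most $3\gamma/2$, and the second tends uniformly to $-2\gamma$ as $|y|\to\infty$. Hence there is $U_0>0$, independent of $\mu$, such that on $\{U\geqslant U_0\}$ we have $f\cdot\nabla U\leqslant0$, with equality only at $y=0$.

Let node $i$ maximize $U(z_i)$. By strict convexity, $\nabla U(z_i)\cdot(z_j-z_i)\leqslant0$ for every $j$, with equality only if $z_j=z_i$. So $\max_iU(z_i)$ does not increase while it is at least $U_0$, and all solutions are bounded.

Suppose that this maximum stays above $U_0+1$ forever. It is then constant along any solution in the $\omega$-limit set, and one fixed node $i$ attains it on some time interval. On that interval $y_i=0$, and $z_j=z_i$ whenever $a_{ij}>0$. The equation for $y_i$ gives $V'(x_i)=0$. Thus $z_i=0$, a contradiction. Assumption (H3) follows with $E_{\max}=2U_0+2$.
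\end{proof}

\end{document}
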